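# A Parameterization of Stabilizing Controllers over Commutative Rings with $2mn$ Parameters and Its Worst-Case Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over any commutative ring, the stabilizing controllers of a stabilizable plant with $m$ inputs and $n$ outputs can be parameterized by $2mn$ elements of the ring. For all $m$ and $n$ there is a plant for which no rational parameterization uses fewer. The upper bound follows from a bound on the number of generators of projective modules that was known only for rings containing a field.

## 1 Introduction

The factorization approach represents the stable causal transfer functions of a class of linear systems by a commutative ring $\mathcal A$. If a plant with $m$ inputs and $n$ outputs has right- and left-coprime factorizations, the Youla–Kučera parameterization describes its stabilizing controllers by $mn$ elements of $\mathcal A$ [15]. A stabilizable plant need not have such factorizations [1].

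Mori [8] gave a parameterization that does not require them. It has $(m+n)^2$ scalar parameters, and he left the minimal number as an open problem. He later simplified the proof [9] and studied reductions of this number [10]. Quadrat showed that two parameters suffice when $m=n=1$ [12]. For general plants over integral domains he identified the parameters with a projective module of rank $mn$, which leads to the bound $mn+\dim\mathcal A$ [13].

Generators of projective modules were recently studied by First, Lee, May and Spirovski [2]. Suppose that an operation produces a module of rank $r$ from a projective module of rank $m$ with $m+n$ generators. Using a theorem of Asok, Opie, Shin and Syed, they show that $r+mn$ generators suffice if the ring contains a field. For arbitrary rings they obtain $r+2mn+1$, and they conjecture that the hypothesis of a field can be removed. Their arguments, applied to our problem, would give $2mn$ parameters over rings containing a field and $3mn+1$ in general.

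In this paper we prove the following.

1. Over every commutative ring, $2mn$ parameters suffice for every stabilizable plant. One formula with integer coefficients serves all rings and plants (Theorem 4.2).
2. Over rings of Krull dimension at most $\delta$, the worst-case number of parameters in an affine parameterization of the closed loops is exactly $mn+\min(\delta,mn)$ (Theorem 4.4).
3. For an explicit real multidimensional plant, even rational parameterizations need $2mn$ parameters (Theorem 5.1).

On the way we extend the general bound of [2] to all commutative rings (Corollary 3.5).

The method is as follows. The parameter module is the pullback of a vector bundle on a Grassmannian over $\mathbb Z$, and we construct its generators one Schubert cell at a time. Over $\mathbb Z$, general position leaves finitely many bad points in each cell. We force them to lie on one integer point of the cell and then remove them by the Euclidean algorithm.

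Section 2 gives the preliminaries, and §3 proves the bound on generators. The parameterization and its minimality are presented in §4. The multidimensional example is treated in §5.

## 2 Preliminaries

### 2.1 Notations

**Commutative Rings.** Rings are commutative with identity. The total ring of fractions of $\mathcal A\ne0$ is $\mathcal F$. A *point* of a ring is a prime ideal. Values and ranks at a point are taken in its residue field.

**Matrices.** We fix $m,n\ge1$ and put $N=m+n$. Identity and zero matrices are $E$ and $O$, and $(\mathcal A)_N$ is the set of square matrices of size $N$. We put
$$\Pi_1=\operatorname{diag}(E_n,O),\qquad \Pi_2=\operatorname{diag}(O,E_m),\qquad \Sigma=\Pi_2-\Pi_1 .$$
The degree of a polynomial matrix is the largest total degree of an entry.

**Modules.** The least number of generators of a finitely generated module $M$ is $\operatorname{gen}M$. By Nakayama's lemma, elements generate $M$ if and only if they span it at every point.

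**Grassmannians.** Let $\mathbf G$ be a finite product of Grassmannians over $\mathbb Z$, of relative dimension $d$. Let $p_I$ be the coordinates of its Plücker–Segre embedding. Then $\mathbf G$ is the disjoint union of the Schubert cells $\mathbf S_I\cong\mathbb A^{|I|}_{\mathbb Z}$, where $0\le |I|\le d$ denotes the dimension of the cell. Echelon forms give the following facts.

* **(G1)** The chart $\mathbf U_I=\{p_I\neq0\}$ is $\mathbb A^d_{\mathbb Z}$, with coordinates of the form $\pm p_J/p_I$. The cell $\mathbf S_I$ is a coordinate subspace of $\mathbf U_I$.
* **(G2)** If $J\ne I$ and $|J|\ge|I|$, then $p_J$ vanishes on $\mathbf S_I$.

Thus the union $\mathbf G_k$ of the cells with $|I|\le k$ is closed. We give it the reduced structure. Each cell with $|I|=k$ is an open subscheme of $\mathbf G_k$.

### 2.2 Feedback Stabilization Problem

A controller $C\in\mathcal F^{m\times n}$ *stabilizes* a plant $P\in\mathcal F^{n\times m}$ if
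$$H(P,C)=\begin{bmatrix}E_n&P\\-C&E_m\end{bmatrix}^{-1}$$
exists over $\mathcal F$ and belongs to $(\mathcal A)_N$. Let $\mathcal H(P)$ be the set of these matrices for all stabilizing $C$. The controller is recovered from the blocks of $H=H(P,C)$ as $C=H_{22}^{-1}H_{21}$.

Given a prime ideal $\mathcal Z$ containing all zerodivisors, $P$ is *strictly causal* if its entries lie in $\mathcal Z\mathcal A_{\mathcal Z}$. We assume causality only where stated.

**Definition 2.1.** For a stabilizable plant $P$, let $\nu(P)$ be the least $k$ with the following property: there are $H_*,G_1,\dots,G_k\in(\mathcal A)_N$ such that $\mathcal H(P)$ is the set of nonsingular matrices $H_*+\sum q_iG_i$ with $q_i\in\mathcal A$. Here *nonsingular* means that the determinant is a nonzerodivisor.

### 2.3 Previous Results

Fix $H_0\in\mathcal H(P)$ and put
$$e=\Sigma H_0+\Pi_1,\qquad \mathcal M=e\,(\mathcal A)_N\,(E-e).$$
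Mori's parameterization is
$$\Omega(Q)=H_0+(H_0-\Pi_1)Q(H_0-\Pi_2)=H_0-\Sigma eQ\Sigma(E-e).\tag{1}$$
The next lemma is essentially contained in [8, 9, 13]. We include a proof of the form we need.

**Lemma 2.2.**

*(i) The matrix $e$ is idempotent, $\det(E+te)=(1+t)^m$, and $\mathcal H(P)$ consists of the nonsingular elements of $H_0+\Sigma\mathcal M$. Hence $\nu(P)\le\operatorname{gen}\mathcal M$.*

*(ii) If $P$ is strictly causal, then $\mathcal H(P)=H_0+\Sigma\mathcal M$ and $\nu(P)=\operatorname{gen}\mathcal M$.*

*(iii) Let $\mathcal A$ be a domain. Every idempotent $e\in(\mathcal A)_N$ that has the same image as $\Pi_2$ at the point $\mathcal Z$ arises from a strictly causal stabilizable plant.*

**Proof.** Put $\Gamma=\begin{bmatrix}P\\E_m\end{bmatrix}$. A matrix $H\in(\mathcal A)_N$ belongs to $\mathcal H(P)$ if and only if it is nonsingular and
$$[E_n\ \ P]H=[E_n\ \ O],\qquad H\Gamma=\begin{bmatrix}O\\E_m\end{bmatrix},\tag{2}$$
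because these equations prescribe the first block row and last block column of $H^{-1}$.

Let $K$ be the last block row of $H_0$. Then (2) gives $e=\Gamma K$ and $K\Gamma=E_m$, which proves the assertions on $e$. The matrix $H_0+\Sigma G$ satisfies (2) exactly when $eG=G$ and $Ge=O$. This proves (i).

Every solution of (2) has $\det H=\det(E_m-H_{21}P)$. If $P$ is strictly causal, this is $1$ at $\mathcal Z$, so $H$ is nonsingular. The matrices $G_i$ of Definition 2.1 then generate $\Sigma\mathcal M$. This proves (ii).

In (iii), the image of $e$ over $\mathcal A_{\mathcal Z}$ is the image of $\Gamma$ for a strictly causal $P$. Then $H_0=\Sigma e+\Pi_1$ satisfies (2), and it is nonsingular as above. $\square$

The image of $e$ defines a morphism $f:\operatorname{Spec}\mathcal A\to\operatorname{Gr}(m,N)$. Let $\mathcal V$ be the tautological subbundle. Then
$$\mathcal M=f^*\mathcal T,\qquad \mathcal T=\mathcal Hom(\mathcal O^N/\mathcal V,\mathcal V).\tag{3}$$
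Both the rank of $\mathcal T$ and the relative dimension of $\operatorname{Gr}(m,N)$ are $mn$.

Besides basic algebraic geometry [4, 5], we use the following results.

* **Quillen–Suslin** [7]. Finitely generated projective modules over $\mathbb Z[x_1,\dots,x_k]$ are free.
* **Forster–Heitmann** [3, 6]. A projective module of rank $r$ over a ring of Krull dimension at most $\delta$ has $r+\delta$ generators.
* **Bézout's inequality** [4]. Over a field, $i$ equations of degree at most $D\ge1$ define a subset of affine space with at most $D^i$ irreducible components.

## 3 Generators of Modules Obtained from Grassmannians

We first work on a single cell. Fix $k,r\ge1$, and put $\rho=r+k$ and $R=\mathbb Z[x_1,\dots,x_k]$. For a polynomial matrix $F$ of size $\rho\times r$, let
$$W(F)\subset\mathbb A^k\times\mathbb P^{r-1}$$
be the subscheme defined by $F(x)v=0$. It is empty exactly when $F$ has rank $r$ at every point.

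The first lemma separates points by degree, as in Poonen's sieve [11]. We need a bound that is independent of the prime.

**Lemma 3.1.** *For every $c\ge1$ there is $b_0=b_0(k,r,c)$ with the following property. Let $b\ge b_0$, let $p$ be a prime, and let $F_0\in\mathbb F_p[x]^{\rho\times r}$ have degree at most $cb$. Then some $F$ with $\deg(F-F_0)\le b$ has $W(F)=\emptyset$.*

**Proof.** Let $b\ge\max(k,2)$, and regard $\Lambda=\{0,1\}^k$ as a set of points of $\mathbb F_p[x]$. Choose $F$ uniformly at random subject to
$$\deg(F-F_0)\le b,\qquad F=\begin{bmatrix}E_r\\O\end{bmatrix}\ \text{ on }\Lambda .$$
Such matrices exist by multilinear interpolation, and the entries of $F$ are independent.

For a point $\mathfrak p$ put $\epsilon=\dim_{\mathbb F_p}\mathbb F_p[x]/\mathfrak p\le\infty$. Call $\mathfrak p$ *small* if $\epsilon\le b-1$.

If $\mathfrak p\notin\Lambda$, some $x_i^2-x_i$ is not in $\mathfrak p$. An entry of $F$ may be changed by this polynomial times any polynomial of degree at most $b-2$. Modulo $\mathfrak p$, the latter polynomials span a space of dimension at least $\min(\epsilon,b-1)$, since the span grows strictly with the degree until it is the whole ring. Hence
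$$\Pr(\text{a given entry lies in a given class modulo }\mathfrak p)\le p^{-\min(\epsilon,b-1)}.\tag{4}$$

At a small point outside $\Lambda$, with residue field of order $q=p^\epsilon$, the value of $F$ is therefore uniformly distributed. It annihilates one of the $(q^r-1)/(q-1)$ lines with probability less than $q^{-k}/(q-1)$. There are at most $q^k/\epsilon$ points of degree $\epsilon$. So the probability of a rank drop at some small point is at most
$$\sum_\epsilon\frac1{\epsilon(p^\epsilon-1)}\le\frac34 .$$
For $p=2$ the sum starts at $\epsilon=2$, because all points of degree one lie in $\Lambda$.

Let $W_i$ be the subscheme defined by the first $i$ equations of $F(x)v=0$. By Bézout's inequality it has at most $(cb+1)^i$ components. Call a component *large* if its generic point does not lie over a small point.

Fix the first $i$ rows and a large component, and choose $j$ with $v_j\ne0$ at its generic point. Given the other entries of row $i+1$, vanishing of the next equation on this component determines the $(i+1,j)$-entry modulo a point that is not small. By (4), this has probability at most $2^{1-b}$.

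Choose $b_0$ so that $\rho(cb+1)^\rho2^{1-b}<1/4$ for all $b\geq b_0$. Then some $F$ avoids all the events considered. Every large component of $W_{i+1}$ is then properly contained in a large component of $W_i$. Since $\dim W_0=\rho-1$, the scheme $W(F)=W_\rho$ has no large component. It has no point over a small point either, so it is empty. $\square$

Next we pass to $\mathbb Z$, using the familiar argument for strong approximation outside a set of codimension two.

**Lemma 3.2.** *Let $b\ge b_0$ and let $F_0\in R^{\rho\times r}$ have degree at most $cb$. There is $F\in R^{\rho\times r}$ with $\deg(F-F_0)\le b$ such that $W(F)_{\mathbb Q}$ is empty and each $W(F)_{\mathbb F_p}$ is empty or isomorphic to $\operatorname{Spec}\mathbb F_p$.*

**Proof.** Let $t=(t_1,\dots,t_s)$ be the coefficients of $F-F_0$. For $j=1,2$, let $\Delta_j\subset\mathbb A^s_{\mathbb Z}$ be the set over which the geometric fibre of $W(F)$ contains a subscheme of length $j$. It is constructible by Chevalley's theorem, applied to the relative Hilbert scheme.

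Over $\overline{\mathbb Q}$, the subschemes of length $j$ of $\mathbb A^k\times\mathbb P^{r-1}$ form a family of dimension $j(\rho-1)$. The forms $v_i$ and $x_lv_i$ embed this variety in a projective space. Each such subscheme therefore imposes $j$ independent affine conditions on each of the $\rho$ rows of $F$. Thus $(\Delta_j)_{\mathbb Q}$ has codimension at least $j$.

Choose $u_1,u_2\in\mathbb Z[t]$, relatively prime over $\mathbb Q$ and with $u_1$ nonconstant, such that $u_j$ vanishes on $(\Delta_j)_{\mathbb Q}$. By constructibility, $u_j$ vanishes on $\Delta_j$ outside a finite set $S$ of primes.

After a change of coordinates in $GL_s(\mathbb Z)$, the leading coefficient of $u_1$ in $t_1$ is a nonzero integer. Enlarge $S$ to contain its prime divisors and all primes up to $\deg u_1$. The ideal $(u_1,u_2)$ contains a nonzero $u_0\in\mathbb Z[t_2,\dots,t_s]$.

For each $p\in S$, Lemma 3.1 gives a residue of $t$ modulo $p$ outside $\Delta_1$. Choose integers $t_2,\dots,t_s$ with these residues and with $u_0(t)\ne0$. By the Chinese remainder theorem, choose $t_1$ with the prescribed residues such that $u_1(t)\neq0$ and
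$$u_1(t)\not\equiv0\pmod p\quad\text{for all }p\notin S\text{ dividing }u_0(t).$$
No prime outside $S$ divides both $u_1(t)$ and $u_2(t)$. So $t$ avoids $\Delta_1$ over $\mathbb Q$ and avoids $\Delta_2$ over every $\mathbb F_p$. Finally, a geometric fibre with no subscheme of length two is empty or a reduced point. $\square$

The remaining rank drops can be removed with the help of one constant row.

**Lemma 3.3.** *For $F$ as in Lemma 3.2, there are $\xi\in\mathbb Z^k$, a row $\lambda\in\mathbb Z^{1\times r}$ and a column $g_1\in R^\rho$ such that:*

*(i) $F$ has rank $r$ outside $\{x=\xi\}$, and $F+g_1\lambda$ has rank $r$ everywhere.*

*(ii) If $B$ is an $R$-algebra in which the $x_i-\xi_i$ generate the unit ideal, there is $g(T)\in B[T]^\rho$ with $g(0)=0$ and $g(1)=g_1$ such that $F+g(T)\lambda$ has rank $r$ at every point of $B[T]$.*

**Proof.** If $W(F)$ is empty, take $g=0$. Otherwise it has finitely many nonempty fibres, each a rational point. Choose $V\in SL_r(\mathbb Z)$ whose first column represents the $\mathbb P^{r-1}$-coordinate of each of them. This is possible because $SL_r(\mathbb Z)\to SL_r(\mathbb Z/l)$ is onto for every $l\geq 1$.

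The last $r-1$ columns of $FV$ are then independent at every point. By Quillen–Suslin there is $U\in GL_\rho(R)$ with
$$UFV=\begin{bmatrix}\phi&O\\w&E_{r-1}\end{bmatrix},\qquad \phi=(\phi_0,\dots,\phi_k)^t .$$
Hence $W(F)\cong\operatorname{Spec}R/(\phi)$.

The cokernel of $\mathbb Z\to R/(\phi)$ is divisible by every prime and is annihilated by a nonzero integer, so it vanishes. Therefore
$$(\phi)=(D,x_1-\xi_1,\dots,x_k-\xi_k)$$
for some positive integer $D$ and some $\xi\in\mathbb Z^k$. In particular $F$ has rank $r$ outside $\{x=\xi\}$. Translate so that $\xi=0$, and change $U$ by a constant matrix so that $\phi(0)=(D,0,\dots,0)^t$.

Let $Lx$ be the linear part of $(\phi_1,\dots,\phi_k)^t$, and write $x_i=\sum_j a_{ij}\phi_j$. Comparing constant terms gives $a_{i0}(0)=0$. Comparing linear terms then shows that $L$ is invertible modulo $D$.

Consider the polynomial column
$$\Phi(T)=\bigl(\phi_0(Tx),\ \phi_1(Tx)/T,\ \dots,\ \phi_k(Tx)/T\bigr)^t .$$
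It satisfies $\Phi(1)=\phi$ and $\Phi(0)=\begin{bmatrix}D\\Lx\end{bmatrix}$. It is nonzero at every point with $x\ne0$, whether or not $T$ vanishes there. So it is unimodular over $B[T]$.

We now reduce $\Phi(0)$ by elementary row operations over $B$. Multiplying $L$ by an element of $SL_k(\mathbb Z)$ and adding multiples of the first entry $D$ gives
$$(D,\ ux_1,\ x_2,\dots,x_k)^t,\qquad u=\det L .$$
In a column $(\alpha,\beta x_1,x_2,\dots,x_k)^t$ with integers $\alpha,\beta$, we may add an integer multiple of $\alpha$ to $\beta$. We may also add an integer multiple of $\beta$ to $\alpha$, because $\beta\in(\beta x_1,x_2,\dots,x_k)B$. The Euclidean algorithm thus changes $(D,u)$ into $(1,0)$, and then the other entries can be cleared.

Hence a product $\Theta$ of elementary matrices sends $\Phi(0)$ to $(1,0,\dots,0)^t$. Multiply the off-diagonal entry of each factor by $T$ to obtain $\Theta(T)$. Then $\psi(T)=\Theta(T)\Phi(1-T)$ is unimodular, with $\psi(0)=\phi$ and $\psi(1)=(1,0,\dots,0)^t$.

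Let $\lambda$ be the first row of $V^{-1}$, and put
$$g(T)=U^{-1}\begin{bmatrix}\psi(T)-\phi\\0\end{bmatrix}.$$
Then $g_1=g(1)$ is defined over $R$ independently of $B$, and
$$U\bigl(F+g(T)\lambda\bigr)V=\begin{bmatrix}\psi(T)&O\\w&E_{r-1}\end{bmatrix}.$$
For $T=1$ this identity holds over $R$. Both assertions follow. $\square$

**Theorem 3.4.** *Let $\mathbf G$ be a finite product of Grassmannians over $\mathbb Z$, of relative dimension $d$, and let $\mathcal E$ be a vector bundle of rank $r\geq1$ on $\mathbf G$. For every commutative ring $\mathcal A$ and every morphism $f:\operatorname{Spec}\mathcal A\to\mathbf G$,*
$$\operatorname{gen}f^*\mathcal E\le r+d .$$

**Proof.** *Step 1: degrees.* Choose a basis of $\mathcal E$ on each $\mathbf U_I$, by Quillen–Suslin. After division by $p_I^a$, a homomorphism $\beta:\mathcal E\to\mathcal O(a)$ is represented on $\mathbf U_I$ by a row of $r$ polynomials. There are constants $c_0,c\ge1$ such that, for all large $a$ and $b=a-c_0$:

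* **(a)** every such row has degree at most $cb$;
* **(b)** every row of degree at most $b$ represents a $\beta$ that is divisible by $p_I$.

Indeed, choose $c_0$ so that all basis vectors and dual basis vectors extend to $\mathbf G$ after multiplication by $p_I^{c_0-1}$. Then (b) follows from (G1). An entry of the row of $\beta$ is a global section of $\mathcal O(a+c_0-1)$ divided by $p_I^{a+c_0-1}$. For large $a$ this section is a form in the $p_J$, which gives (a).

Fix $a$ so large that also $b\ge b_0(k,r,c)$ for $1\le k\le d$.

*Step 2: construction on $\mathbf G$.* We construct $\beta_1,\dots,\beta_{r+d+1}:\mathcal E\to\mathcal O(a)$. Start with zero, and treat the cells in order of nondecreasing dimension. At $\mathbf S_I$ we add only homomorphisms of the kind in (b). By (G2), these change nothing on the other cells of dimension at most $|I|$.

On the cell of dimension zero, make the matrix of $\beta_1,\dots,\beta_r$ equal to $E_r$.

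Let $|I|=k\ge1$. By (a) and (b), we can make the matrix $F_I$ of $\beta_1,\dots,\beta_{r+k}$ on $\mathbf S_I$ satisfy the conclusion of Lemma 3.2. Let $\xi_I,\lambda_I$ be given by Lemma 3.3. So far $\beta_{r+k+1}$ has been changed only at other cells of dimension $k$, so it vanishes on $\mathbf S_I$. Make it equal to the constant row $\lambda_I$ there.

*Step 3: correction over $\mathcal A$.* Put $M=f^*\mathcal E$ and $\mathcal L=f^*\mathcal O(a)$, and regard the $\beta_i$ as maps $M\to\mathcal L$. The *level* of a point of $\mathcal A$ is the dimension of the cell containing its image. Let $\mathfrak a_k$ be the ideal of $f^{-1}(\mathbf G_k)$, with $\mathfrak a_k=\mathcal A$ for $k<0$.

Let $|I|=k\ge1$. We claim that there is a column $g_I\in\mathcal A^{r+k}$ such that:

* $g_I$ vanishes at all points of level at most $k$ outside $f^{-1}(\mathbf S_I)$;
* $F_I+g_I\lambda_I$ has rank $r$ at every point of $f^{-1}(\mathbf S_I)$.

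We prove this by patching in the manner of Quillen (see [7]). It suffices to work over $\bar{\mathcal A}=\mathcal A/\mathfrak a_k$.

The subset $\sigma=\{x=\xi_I\}$ of $\mathbf S_I$ is closed in $\mathbf G_k$, being a section of a separated scheme over $\mathbb Z$. So there is $h\in\bar{\mathcal A}$ with value $1$ on $f^{-1}(\sigma)$ and value $0$ outside $f^{-1}(\mathbf S_I)$. Then $\bar{\mathcal A}[1/h]$ is an $R$-algebra, and Lemma 3.3(ii) applies to $B=\bar{\mathcal A}[1/(h(1-h))]$.

For a suitable $j$, write the resulting column as
$$g(T)=\frac{T}{h^j}\,g'+\frac{T(1-T)}{h^j(1-h)^j}\,g''(T),$$
where $g'$ and $g''(T)$ have coefficients in $\bar{\mathcal A}$, and $g'/h^j=g_1$ over $\bar{\mathcal A}[1/h]$.

Choose an integer polynomial $\theta$ in $h$ such that $h^{j+1}\mid\theta$ and $(1-h)^{j+1}\mid1-\theta$. On substituting $T=\theta$, both fractions become integer polynomials in $h$. Let $g_I$ be the resulting column over $\bar{\mathcal A}$.

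Its value is $0$ where $h=0$, is $g_1$ where $h=1$, and is $g(\theta)$ elsewhere. Points with $h=0$ do not map to $\sigma$. Lemma 3.3 therefore proves the claim in all three cases.

Now, for $k=d,d-1,\dots,1$ in this order, add
$$\Bigl(\sum_{|I|=k}g_I\Bigr)\beta_{r+k+1}$$
to the column $(\beta_1,\dots,\beta_{r+k})^t$. At points of level below $k$ this changes nothing. At points of level $k$ it produces $F_I+g_I\lambda_I$. At points of level $k'>k$ it preserves the span of the first $r+k'$ rows. Consequently, in the end,
$$(\beta_1,\dots,\beta_{r+k})^t\ \text{ is injective at every point of level }k\qquad(0\le k\le d).\tag{5}$$

*Step 4: the generators.* Consider the map
$$\bigoplus_{i=1}^{r+d}\mathfrak a_{i-r-1}\operatorname{Hom}(\mathcal L,M)\longrightarrow\operatorname{End}(M),\qquad(\gamma_i)\longmapsto\sum_i\gamma_i\beta_i .$$
Localize at a point of level $k$. The ideals with $i\le r+k$ become the unit ideal, and the map in (5) becomes split injective. So the displayed map is onto, and we may choose $\gamma_i$ with $\sum\gamma_i\beta_i=\mathrm{id}$.

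At a point of level $k$, the $\gamma_i$ with $i>r+k$ vanish. Hence the images of $\gamma_1,\dots,\gamma_{r+k}$ span $M$ there.

We remove $\mathcal L$ by summing along antidiagonals, in the manner of Schmitt and Vogel [14]. Put $s_l=\sum_{|I|=l}p_I^a\in\mathcal L$, an empty sum being zero, and
$$y_j=\sum_{i=1}^{r+d}\gamma_i(s_{i+j-r-1})\in M\qquad(1\le j\le r+d).$$
At a point of level $k$, (G2) gives $s_k\ne0$ and $s_l=0$ for $l>k$. For $j\le r+k$, the value of $y_j$ is therefore $\gamma_{r+k+1-j}(s_k)$ plus terms involving $\gamma_i$ of smaller index. By triangularity, $y_1,\dots,y_{r+k}$ span $M$ at this point. Thus $y_1,\dots,y_{r+d}$ generate $M$. $\square$

The following consequence is proved in [2, Theorem 6.1] for rings containing a field.

**Corollary 3.5.** *Over any commutative ring, let $M_1,\dots,M_s$ be projective modules, where $M_i$ has rank $n_i$ and $n_i+t_i$ generators. Let $S$ be an operation on tuples of vector bundles of these ranks, compatible with isomorphisms and base change, whose values have rank $r$. Then*
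$$\operatorname{gen}S(M_1,\dots,M_s)\le r+\sum_i n_it_i .$$

**Proof.** The generators define a morphism to a product of Grassmannians of relative dimension $\sum n_it_i$. Apply Theorem 3.4 to the value of $S$ on the tautological quotient bundles. $\square$

## 4 Parameterization of Stabilizing Controllers

We first consider rings containing an infinite field, where a standard general position argument suffices. We then treat the general case and the minimality.

### 4.1 The case of rings containing an infinite field

**Proposition 4.1.** *Let $K$ be an infinite field. All tuples $(Q_1,\dots,Q_{2mn})$ in a nonempty Zariski open subset of $(K)_N^{2mn}$ have the following property: for every stabilizable plant over a $K$-algebra, the matrices $eQ_i(E-e)$ generate $\mathcal M$.*

**Proof.** The bundle of lines of $\mathcal T$ is
$$\mathbf P=\{(V,[X])\mid \operatorname{im}X\subset V\subset\ker X\}\subset\operatorname{Gr}(m,N)\times\mathbb P^{N^2-1}.\tag{6}$$
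It has dimension $2mn-1$ over $K$. Its image in $\mathbb P^{N^2-1}$ consists of the $[X]$ with $X^2=O$ and rank at most $\min(m,n)$. For general $Q_i$, the $2mn$ linear forms $\operatorname{tr}(Q_iX)$ have no common zero on this image.

At a point of $\mathcal A$, every linear form on $\mathcal M$ is $G\mapsto\operatorname{tr}(GX)$ with $X=(E-e)Xe$. Such an $X$ has square zero and rank at most $\min(m,n)$. If the form annihilates all $eQ_i(E-e)$, then all $\operatorname{tr}(Q_iX)$ vanish, so $X=O$. $\square$

### 4.2 The General Case

**Theorem 4.2.** *There are matrices $Q_1(H),\dots,Q_{2mn}(H)$ of size $N\times N$, depending only on $m$ and $n$, whose entries are integer polynomials in the entries of $H$, with the following property. For every commutative ring $\mathcal A$, every stabilizable $P\in\mathcal F^{n\times m}$ and every $H_0\in\mathcal H(P)$, put*
$$\widehat H(q)=H_0+\sum_{i=1}^{2mn}q_i\,(H_0-\Pi_1)\,Q_i(H_0)\,(H_0-\Pi_2).$$
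*Then*
$$\mathcal H(P)=\{\widehat H(q)\mid q\in\mathcal A^{2mn},\ \widehat H(q)\text{ is nonsingular}\}.$$

**Proof.** Let $\mathcal U$ be the ring generated over $\mathbb Z$ by the entries of a matrix $\mathbf e$, subject to $\mathbf e^2=\mathbf e$ and to the coefficientwise identity $\det(E+t\mathbf e)=(1+t)^m$. The matrix $\mathbf e$ has rank $m$ at every point.

By (3) and Theorem 3.4, the module $\mathbf e(\mathcal U)_N(E-\mathbf e)$ has $2mn$ generators $\mathbf eR_i(\mathbf e)(E-\mathbf e)$, where the $R_i$ are integer polynomial matrices. For every matrix unit $E_{jl}$, the matrix $\mathbf eE_{jl}(E-\mathbf e)$ is a linear combination of them.

These identities persist under the homomorphism $\mathcal U\to\mathcal A$ sending $\mathbf e$ to $e$. So the matrices $eR_i(e)(E-e)$ generate $\mathcal M$. Put $Q_i(H)=-R_i(\Sigma H+\Pi_1)\Sigma$, and apply (1) and Lemma 2.2(i). $\square$

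Together with Lemma 2.2(ii), this describes the controllers themselves.

**Corollary 4.3.** *The stabilizing controllers of a stabilizable plant $P$ are exactly the matrices $\widehat H_{22}(q)^{-1}\widehat H_{21}(q)$ with $q\in\mathcal A^{2mn}$ and $\widehat H(q)$ nonsingular. If $P$ is strictly causal, every $q\in\mathcal A^{2mn}$ is admissible.*

### 4.3 Minimality

The obstruction used below is a Segre class, interpreted as the degree of a projective variety as in [2]. A norm form allows us to retain it over a ring of the smallest possible dimension.

**Theorem 4.4.** *Let $m,n\ge1$ and $\delta\ge0$. The largest value of $\nu(P)$, over all stabilizable $n\times m$ plants over rings of Krull dimension at most $\delta$, is*
$$mn+\min(\delta,mn).$$
*It is attained by a strictly causal plant over a Noetherian domain containing $\mathbb R$.*

**Proof.** The upper bound follows from Theorem 4.2, Lemma 2.2(i) and Forster–Heitmann.

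For the lower bound, put $k=\min(\delta,mn)$ and $K=\mathbb R(t)$. Let $V_0\in\operatorname{Gr}(m,N)(K)$ be the image of $\Pi_2$. Choose an integral closed subvariety $\mathbf Y$ of dimension $k$ through $V_0$, for example the closure of a linear subspace of a chart.

The restriction $\mathbf P_{\mathbf Y}$ of (6) is integral of dimension $w=mn+k-1$. A matrix $X$ of rank $\min(m,n)$ determines $V$, as its image or its kernel. So $\mathbf P_{\mathbf Y}\to\mathbb P^{N^2-1}$ is generically injective, and the zero-cycle class
$$z=c_1(\mathcal O(1))^w\cap[\mathbf P_{\mathbf Y}]$$
has positive degree.

Number the Plücker coordinates $p_0,\dots,p_{s-1}$. Choose a prime $\ell>\max(s,\deg z)$, let $\theta^\ell=t$, and put
$$\mathsf N(p)=\operatorname{Norm}_{K(\theta)/K}\Bigl(\sum_i\theta^ip_i\Bigr).$$
If $K'/K$ has finite degree prime to $\ell$, then $K'\otimes_KK(\theta)$ is a field, so $\mathsf N$ has no nontrivial zero over $K'$. Hence every closed point of $\{\mathsf N=0\}$ has degree divisible by $\ell$.

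Let $\mathcal A$ be the coordinate ring of the affine variety $\mathbf Y\setminus\{\mathsf N=0\}$. It has dimension $k$, and $V_0$ defines a maximal ideal $\mathcal Z$. Over $\mathcal A$, the bundle $\mathcal V$ is the image of an idempotent $e$. Lemma 2.2 gives a strictly causal plant with $\nu(P)=\operatorname{gen}\mathcal M$.

Suppose that $\mathcal M$ has $w$ generators. Then it is a direct summand of $\mathcal A^w$, so its dual also has $w$ generators. These give $w$ sections of $\mathcal O(1)$ with no common zero on the part of $\mathbf P_{\mathbf Y}$ over $\operatorname{Spec}\mathcal A$. Hence $z$ restricts to zero there.

By the localization sequence [4, Proposition 1.8], $z$ is represented by a cycle lying over $\{\mathsf N=0\}$. Thus $\ell$ divides $\deg z$, which contradicts $0<\deg z<\ell$. Therefore $\nu(P)\ge w+1=mn+k$. $\square$

## 5 Example of a Multidimensional System

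Definition 2.1 requires the closed loop to be affine in the parameters. We now give a plant for which dropping this requirement saves nothing.

A *rational parameterization with $k$ parameters* over a domain $\mathcal A$ is a matrix $C(q)$ over $\mathcal F(q_1,\dots,q_k)$ such that:

* for some nonzero $w\in\mathcal A[q]$, the matrix $C(q)$ is defined and stabilizing whenever $q\in\mathcal A^k$ and $w(q)\ne0$;
* every stabilizing controller equals $C(q)$ for some $q\in\mathcal A^k$ at which $C$ is defined.

Let $P$ and $Y$ be matrices of sizes $n\times m$ and $m\times n$ whose entries are independent indeterminates, regarded as delay operators. Let
$$\mathcal A=\mathbb R[\,Y,\ PY,\ YP,\ P-PYP\,]$$
be the ring generated by the entries of these four matrices. Let $\mathcal Z$ consist of its elements without constant term. The plant $P=(P-PYP)(E-YP)^{-1}$ is strictly causal. It is stabilized by $Y(E-PY)^{-1}$, for which
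$$e=\begin{bmatrix}PY&P-PYP\\Y&E-YP\end{bmatrix}.\tag{7}$$

**Theorem 5.1.** *For this plant, the least number of parameters of a rational parameterization is $2mn$.*

**Proof.** Corollary 4.3 gives one with $2mn$ parameters.

Let $J$ be the variety of complex idempotent matrices of size $N$ and rank $m$. It is a conjugacy class, so it is smooth and irreducible. Formula (7) describes the dense open subset on which the image is a graph. Hence $\mathcal A$ is the ring of polynomial functions on $J$ with real coefficients.

Every idempotent of rank $m$ over a field containing $\mathbb R$ is conjugate to $\Pi_2$, and so satisfies all real equations of $J$. In particular, $e$ specializes to the idempotent in Theorem 4.4 with $\delta=mn$. This gives $\operatorname{gen}\mathcal M\ge2mn$.

Let $C(q)$ be a rational parameterization with $k$ parameters, and consider the rational matrix
$$G(q)=\Sigma\bigl(H(P,C(q))-H_0\bigr).$$
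We show that (i) $G$ is a polynomial with coefficients in $\mathcal M$, and that (ii) $\mathcal M$ has $k$ generators.

We first prove (i). Write an entry of $G$ as $u/v$, with $u,v\in\mathcal A[q]$ relatively prime over $\mathcal F$. Suppose that $v$ involves a parameter, say $q_1$. The ideal $(u,v)$ contains a nonzero $u_0\in\mathcal A[q_2,\dots,q_k]$.

Choose a nonreal $y\in J$ and $z_2,\dots,z_k\in\mathbb C$ at which neither $u_0$ nor the leading coefficient of $v$ in $q_1$ vanishes. Choose $z_1$ with $v(y,z)=0$. Then $u(y,z)\ne0$.

Evaluation at $y$ maps $\mathcal A$ onto $\mathbb C$ with infinite kernel. So $z$ lifts to some $q\in\mathcal A^k$ with $v(q)w(q)\ne0$. Since $C(q)$ is stabilizing, $u(q)\in v(q)\mathcal A$. Evaluation at $y$ gives a contradiction.

Thus $G$ is a polynomial. Its values lie in $\mathcal M$ on the Zariski dense set of $q\in\mathbb R^k$ with $w(q)\neq0$. By interpolation, its coefficients are real linear combinations of these values. This proves (i).

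Next we prove (ii). The variety
$$\{(y,z,Q)\in J\times\mathbb C^k\times(\mathbb C)_N\mid G(y,z)=yQ(E-y)\}$$
is an affine bundle over $J\times\mathbb C^k$, so it is smooth. By generic smoothness [5, III.10.7], its projection to $(\mathbb C)_N$ is a submersion over a nonempty Zariski open set. Choose a real $Q$ in this set.

By Lemma 2.2(ii), some $q\in\mathcal A^k$ satisfies $G(q)=eQ(E-e)$. Put
$$\Psi(y,z)=G(y,z)-yQ(E-y).$$
At every $(y,q(y))$, the submersion property says that the image of $d\Psi$ contains $y(\mathbb C)_N(E-y)$. On the other hand, $\Psi$ vanishes on the graph of $q$, whose tangent space is complementary to $\mathbb C^k$. So the image of $d\Psi$ is spanned by the $k$ derivatives with respect to $z$.

The elements $(\partial G/\partial q_i)(q)$ of $\mathcal M$ therefore span it at every complex point, and hence generate it. Thus $k\ge2mn$. $\square$

## 6 Concluding Remarks and Further Works

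We have determined the worst-case number of parameters for every plant size and every bound on the Krull dimension. A particular plant may need fewer. For a strictly causal plant, the least number in an affine parameterization is $\operatorname{gen}\mathcal M$.

Over an infinite field, general constant matrices can serve as the $Q_i$. Over $\mathbb Z$ we have proved their existence as polynomial matrices, but we have no closed formula and do not know whether they can be constant. Corollary 3.5 removes the field hypothesis from the general bound of [2] for rings. The sharper bounds of [2] for exceptional operations, and their conjecture for nonaffine schemes, are not treated here.
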